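# Causal Batteries against Arbitrary Adversaries: Sharp Leakage Limits for Peak-Limited, Mean-Square-Limited, and Hidden Markov Consumption

Claude

*Autonomous unpublished manuscript*

***Abstract*—A household masks its consumption with a lossless battery of capacity $c$ and must act without knowing the future. We determine the least information that its smart meter reveals in three settings. First, for arbitrary consumption in $[0,\Delta]$, the least maximal leakage is found exactly for every capacity and horizon $T$. A deterministic policy is optimal, and the rate is $2\Delta/(c+\Delta)$ bits per step when $c/\Delta$ is an odd integer. For large batteries, this is asymptotically twice the rate under full foresight. Second, for arbitrary consumption with root-mean-square deviation at most $\sigma$ from a public profile, the least maximal leakage is $(1+o(1))\sigma T\sqrt J$ nats as $c/\sigma\to\infty$ and $\sigma T/c\to\infty$. Here $J=4\pi^2/c^2$ is the least Fisher information of a density on $[0,c]$. Third, for bounded consumption driven by a finite irreducible hidden Markov chain, with long-run variance $\sigma^2>0$, the least mutual information rate is $(1+o(1))\sigma^2J/2$ as $c\to\infty$. The last two limits are attained by the squared-cosine policy of Farokhi and Sandberg multiplied by a Gaussian factor.**

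***Index Terms*—Smart Meters; Maximal Leakage; Fisher Information; Causality.**

## I. Introduction

Smart meter readings reveal which appliances run and when a house is occupied. A battery can conceal this without falsifying the readings. The basic question is how much a battery of a given size can conceal.

Farokhi and Sandberg [1] asked for an answer that needs neither a prior on the consumption nor a model of the adversary. They used Fisher information as a proxy and showed that a squared-cosine density minimizes it for a single time step; see also [2]. Their main guarantee concerns unbiased estimators. Their consumption-dependent policies see the whole future, and they left causal policies for future work.

In this paper, policies are causal and privacy is measured by maximal leakage [3]. This measure needs no prior and bounds the advantage of every adversary in guessing every secret. We solve the problem exactly when only the peak consumption is bounded, and asymptotically when the mean-square deviation is bounded. In the second case, the one-step Fisher information of [1] is the constant in the answer, although it does not appear in the question. That result also holds for several stores with a convex joint constraint. We then show that the same constant and the same family of policies settle the large-battery mutual information problem for hidden Markov consumption.

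The closest prior-free result is due to Arrieta, Esnaola, and Effros [4]. They obtain about $\Delta/c$ bits per step for peak-limited consumption, using forecasts. Their covering and packing arguments parallel those of [5] for Lipschitz functions. For causal policies, the volume argument of data-rate theory [6] gives the lower bound $\log_2(1+\Delta/c)$ bits. For large batteries, the true causal rate exceeds the first value by a factor tending to $2$ and the second by a factor tending to $2\ln 2$. We also determine the value of a partial forecast. For the mean-square class, the Gaussian shift argument of [7] gives a noncausal upper bound, and we know of no earlier sharp causal result.

Random consumption is surveyed in [8]. Li, Khisti, and Mahajan [9] found a single-letter minimization for independent consumption and a dynamic program over beliefs for Markov consumption. Even for uniform independent consumption, their explicit bounds have orders $c^{-2}$ and $c^{-1}$, and they left the true behavior open. Our randomized policy has their product form, with a Gaussian in place of the consumption law. Related appearances of ground states include the information cost of controlling diffusions [10] and the energy cost of pursuing a Wiener process [11]. Our contribution in this setting is the sharp asymptotic rate for discrete-time consumption with hidden memory and a hard battery constraint.

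Section II states the problems. Sections III–V treat the three classes of consumption. Section VI covers forecasts, biased estimators, and rate limits. Section VII gives an example, and Section VIII concludes.

## II. Problem Formulation

Let $s_k$ be the consumption and $x_k$ the meter reading at time $k\in\{1,\dots,T\}$. Write $S_k,X_k$ for their cumulative sums and $s^k=(s_1,\dots,s_k)$. The state of charge is
$$z_k=z_0+X_k-S_k,$$
where $z_0\in[0,c]$ is public.

Let $\mathcal S$ be the set of possible consumption vectors. A *policy* assigns to each $s\in\mathcal S$ a probability law $q(\cdot|s)$ for $x$ under which $z_k\in[0,c]$ for all $k$. It is *causal* if, for each $k$, the law of $x^k$ depends on $s$ only through $s^k$. Readings may be any real numbers; Section VI-C confines them to the range of the consumption at no loss. In particular, $z_0$ can be changed freely by adding a public constant to $x_1$.

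The *maximal leakage* of a policy is
$$\mathcal L(q)=\log\inf\{\nu(\mathbb R^T):\ \nu\text{ is a measure and }q(\cdot|s)\le\nu\text{ for all }s\in\mathcal S\}.\tag{1}$$
Logarithms are natural unless stated otherwise. For any prior, any discrete secret $U$ correlated with $s$, and any guess $\hat U(x)$,
$$\mathbb P\{\hat U=U\}\le e^{\mathcal L(q)}\max_u\mathbb P\{U=u\}.$$
Indeed, the left side is at most $\sum_u\mathbb P\{U=u\}\nu\{\hat U=u\}$. For finite $\mathcal S$, the factor $e^{\mathcal L(q)}$ cannot be improved [3]. All our lower bounds on $\mathcal L$ use finite subsets of $\mathcal S$. Processing the readings cannot increase $\mathcal L$.

*Problem 1:* Minimize $\mathcal L(q)$ over causal policies for $\mathcal S=[0,\Delta]^T$.

*Problem 2:* Given a public profile $\mu$, minimize $\mathcal L(q)$ over causal policies for
$$\mathcal S_\sigma=\Big\{s:\sum_{k=1}^T|s_k-\mu_k|^2\le T\sigma^2\Big\}.$$

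*Assumption 1:* The process $(\theta_k)_{k\ge0}$ is a finite irreducible Markov chain. Given this chain, the $s_k\in[0,\Delta]$ are independent, and the law of $s_k$ depends only on $\theta_k$. The stationary mean is $\mu$, and $\sigma^2:=\lim_T\operatorname{Var}(S_T)/T>0$.

*Problem 3:* Under Assumption 1, find the infimum $I_T^*(c)$ of the mutual information $I(s^T;x^T)$ over measurable causal policies.

## III. Optimal Causal Policy when Consumption is Peak Limited

Suppose that the adversary knows an interval containing $S_k$. One step later, this interval is longer by $\Delta$. The household can then cut it into pieces of length at most $c$ and reveal the piece containing $S_{k+1}$. To count the outcomes, define $V_0(\ell;c)=1$ for $\ell>0$, and
$$V_{t+1}(\ell;c)=\min\Big\{\sum_iV_t(\ell_i+\Delta;c):\ \sum_i\ell_i=\ell,\ \ 0\le\ell_i\le c\Big\}.\tag{2}$$
Each $V_t$ is subadditive in $\ell$, by joining partitions. It is nondecreasing in $\ell$, by induction and shrinking the pieces.

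*Theorem 1:* For all $c,\Delta>0$ and $T\ge1$, the minimum in Problem 1, over all randomized causal policies, is $\log V_T(\Delta;c)$. A deterministic policy attains it.

Under a randomized policy, the knowledge of the adversary is a function and not an interval. The next lemma reduces functions to intervals.

Let $W$ be positive, nondecreasing, and subadditive on the positive integers. A *cover* of a finitely supported $f:\mathbb Z\to[0,\infty)$ is a finite family of weights $\alpha_I\ge0$ on integer intervals with $\sum_I\alpha_I1_I\ge f$. Its cost is $\sum_I\alpha_IW(|I|)$. An interval is *used* if $\alpha_I>0$. For an integer $D\ge1$, put
$$g^+(j)=\max_{0\le i\le D}g(j-i).$$

*Lemma 1:* Let $g\ge0$ be finitely supported and nonzero. Then $g^+$ has a cover of least cost with the following properties. Every used interval lies in the convex hull of the support of $g^+$ and has more than $D$ points. Deleting the last $D$ points of every used interval gives a cover of $g$.

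*Proof:* Since $W$ is nondecreasing, we may restrict to intervals in the convex hull. The covers of least cost then form a nonempty compact set. Choose one that minimizes $\sum_I\alpha_I(|I|+1)$, and let $F=\sum_I\alpha_I1_I$. Below, "ends" are ends of used intervals.

*(i) No right end $r$ and left end $l$ satisfy $l=r+1$.* Otherwise, replace a small equal weight of the two intervals by their union. This preserves $F$, does not raise the cost, and lowers the secondary objective. Consequently, $F(l)>F(l-1)$ at every left end and $F(r)>F(r+1)$ at every right end.

*(ii) No left end $l$ and right end $r$ satisfy $0\le r-l<D$.* Otherwise, take such a pair with $r-l$ least. Then $F$ is constant on $[l,r]$ and exceeds both $F(l-1)$ and $F(r+1)$. By the definition of $g^+$, some window of $D+1$ consecutive points contains $l$ and satisfies $g^+\ge g^+(l)$ throughout. This window contains $l-1$ or $r+1$, so $g^+(l)<F(l)$. We can therefore delete $l$ from a small weight of an interval starting at $l$. This does not raise the cost and lowers the secondary objective, a contradiction.

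By (ii), every used interval has more than $D$ points. Now fix $j$. Let $p$ be one plus the largest right end in $[j,j+D-1]$, or $p=j$ if there is none. By (i) and (ii), every left end in $[j+1,j+D]$ exceeds $p$. Hence each used interval containing $p$ contains all of $[j,j+D]$, and it still contains $j$ after the deletion. The total weight of these intervals is $F(p)\ge g^+(p)\ge g(j)$. ∎

*Proof of Theorem 1:* Start from the interval $\{0\}$. At each step, add $[0,\Delta]$ to it, cut it according to (2), and retain the first piece $A_k$ containing $S_k$. Set $X_k=\max A_k-z_0$. Then $z_k=\max A_k-S_k\in[0,c]$. There are at most $V_T(\Delta;c)$ reading sequences, so counting measure in (1) gives the upper bound.

For the lower bound, fix a causal policy. Let $h=\Delta/D$ and restrict each $s_k$ to $\{0,h,\dots,Dh\}$. Put $\omega_k=\lfloor(z_0+X_k)/h\rfloor$. Feasibility confines $S_k/h$ to the $n=\lfloor c/h\rfloor+1$ consecutive integers ending at $\omega_k$. Note that $nh\le c+h$. By causality, we can define
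$$g_{\omega^k}(j)=\max\{q(\omega^k|s^k):S_k=jh\},$$
with an empty maximum equal to zero and $g_\emptyset=1_{\{0\}}$. Since $q(\omega^k|s^k)=\sum_{\omega_{k+1}}q(\omega^{k+1}|s^{k+1})$ for every choice of $s_{k+1}$,
$$g^+_{\omega^k}\le\sum_{\omega_{k+1}}g_{\omega^{k+1}}.\tag{3}$$

Let $\Psi_t(f)$ be the least cost of a cover of $f$ for $W(i)=V_t(ih;c+h)$. This functional is monotone and subadditive. If $g$ is supported on $n$ consecutive integers, then
$$\Psi_{t+1}(g)\le\Psi_t(g^+).\tag{4}$$
To see this, apply Lemma 1. Each shortened interval has $i\le n$ points, and the one-piece partition in (2) gives $V_{t+1}(ih;c+h)\le V_t((i+D)h;c+h)$.

Lemma 1 also shows that $\Psi_T(g_\emptyset^+)=V_T(\Delta+h;c+h)$. Alternating (3) and (4),
$$V_T(\Delta;c+h)\le\Psi_T(g^+_\emptyset)\le\sum_{\omega^1}\Psi_T(g_{\omega^1})\le\dots\le\sum_{\omega^T}\Psi_1(g_{\omega^T})\le\sum_{\omega^T}\max_sq(\omega^T|s)\le e^{\mathcal L(q)}.$$
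The second-to-last inequality uses $V_1(nh;c+h)=1$.

It remains to let $D\to\infty$. The quantity $V_T(\Delta;c+h)$ is the least number of leaves of a tree of depth $T$ with labels in $[0,c+h]$, root label $0$, and the children of each label $\ell$ summing to $\ell+\Delta$. Only finitely many such tree shapes have at most $V_T(\Delta;c)$ leaves, and the constraints on the labels are closed. By compactness, $V_T(\Delta;c+h)=V_T(\Delta;c)$ for all small $h$. ∎

*Corollary 1:* Let $c\ge\Delta$ and $m=(c+\Delta)/(2\Delta)$. Then
$$\frac{T+1}{m}-2\le\log_2V_T(\Delta;c)\le\frac{T}{\lfloor m\rfloor}.$$
If $c/\Delta$ is an odd integer, the optimal rate as $T\to\infty$ is therefore $2\Delta/(c+\Delta)$ bits per step.

*Proof:* For the upper bound, halve the interval whenever its length reaches $2\lfloor m\rfloor\Delta$. The retained lengths are at most $(2\lfloor m\rfloor-1)\Delta\le c$.

For the lower bound, if $a+b\le1$, then $4^{-a}+4^{-b}\ge2\cdot4^{-(a+b)/2}\ge1$, so $4^a+4^b\ge4^{a+b}$. Induction in (2) now gives
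$$V_t(\ell;c)\ge4^{(\ell+t\Delta)/(c+\Delta)-1}\qquad(0<\ell\le c+\Delta).$$
Take $t=T$ and $\ell=\Delta$. ∎

## IV. Optimal Causal Policy when Consumption is Limited in Mean Square

In this section, $s_k,x_k,z_k$ may be vectors in $\mathbb R^d$, with the constraint $z_k\in cK$ for a fixed convex body $K$. One battery corresponds to $K=[0,1]$.

Let $J$ be the least trace of the Fisher information matrix of a density supported in $cK$. As in [1], the minimizer is proportional to $g=\varphi^2$, where $\varphi$ is the Dirichlet ground state of $cK$, extended by zero:
$$-\nabla^2\varphi=(J/4)\varphi\quad\text{in the interior of }cK.$$
For one battery, $J=4\pi^2/c^2$ and $g(z)\propto\cos^2(\pi(z-c/2)/c)$ on $[0,c]$.

We use two standard facts. The ground state of a convex body is smooth, positive, and log-concave in the interior [12]. For standard Brownian motion $B$,
$$\mathbb E\big[\varphi(z+B_t);\ z+B\text{ stays in the interior of }cK\text{ until }t\big]=e^{-Jt/8}\varphi(z).\tag{5}$$

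### A. The Policy

Put $u_k=s_k-\mu_k$ and $y_k=x_k-\mu_k$. Take $z_0$ to be a maximizer of $\varphi$. Let $n_\tau$ be the density of $N(0,\tau^2I)$, and let $G=g*n_\tau$. After observing $s_k$, the policy $q_\tau$ draws $y_k$ from the density
$$y\mapsto\frac{g(w_k+y)\,n_\tau(y)}{G(w_k)},\qquad w_k=z_{k-1}-u_k.\tag{6}$$
It is causal, and $z_k=w_k+y_k\in cK$. For one battery, the limit $\tau\to\infty$ is the greedy policy of [1].

*Theorem 2:* Let $Q$ be the law under which the $y_k$ are independent with density $n_\tau$. For every $s$,
$$q_\tau(\cdot|s)\le\exp\Big(\frac{TJ\tau^2}{4}+\frac1{\tau^2}\sum_k|u_k|^2\Big)\,Q.$$
In particular, $\tau^2=2\sigma/\sqrt J$ gives $\mathcal L(q_\tau)\le\sigma T\sqrt J$ on $\mathcal S_\sigma$, for all $c,\sigma,T$.

*Proof:* We use the Gaussian case of Wang's Harnack inequality [13]. Let $\xi$ be standard normal. By (5), a Gaussian shift, and the Cauchy–Schwarz inequality,
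$$e^{-J\tau^2/8}\varphi(w+u)\le\mathbb E\Big[\varphi(w+\tau\xi)e^{\langle u,\xi\rangle/\tau-|u|^2/(2\tau^2)}\Big]\le G(w)^{1/2}e^{|u|^2/(2\tau^2)}.$$
Thus $g(z_{k-1})/G(w_k)\le\exp(J\tau^2/4+|u_k|^2/\tau^2)$. The density of $q_\tau(\cdot|s)$ relative to $Q$ is
$$\prod_{k=1}^T\frac{g(z_k)}{G(w_k)}=\frac{g(z_T)}{g(z_0)}\prod_{k=1}^T\frac{g(z_{k-1})}{G(w_k)},$$
and $g(z_T)\le g(z_0)$. ∎

### B. Optimality

*Theorem 3:* For every convex body $K$ and $\eta>0$, there is a constant $C$ with the following property. If $c\ge C\sigma$ and $T\ge Cc/\sigma$, then every causal policy on $\mathcal S_\sigma$ satisfies
$$\mathcal L(q)\ge(1-\eta)\,\sigma T\sqrt J.$$
This remains true on the subset of $\mathcal S_\sigma$ where $|s_k-\mu_k|\le C\sigma$ for all $k$.

For one battery, the value of Problem 2 is therefore asymptotic to $2\pi\sigma T/c$. Only nonnegative consumption is needed if $\mu_k\ge C\sigma$.

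The proof constructs consumption that reacts to past readings and makes the battery dynamics expand volume. A volume argument of the type in [6] then applies.

*Proof:* *Step 1: An expanding vector field.* Translate so that $0$ is interior to $K$, and fix $\delta\in(0,1/2)$. Let $\psi$ be the ground state of $(1+2\delta)cK$. Put
$$K'=(1+\delta)cK,\qquad v=-\nabla\log\psi,\qquad\kappa=\frac{\sqrt J}{2(1+2\delta)}.$$
On $K'$, the derivative $Dv$ is positive semidefinite, and the eigenvalue equation gives
$$\operatorname{div}v=\kappa^2+|v|^2.$$
By scaling, some $A=A(K,\delta)\ge1$ satisfies $|v|\le A\kappa$ and $\|Dv\|\le A\kappa^2$ on $K'$, as well as $\operatorname{diam}K'\le A/\kappa$.

For $\varepsilon>0$, the map $z\mapsto z+\varepsilon v(z)$ is injective on $K'$, because it is the gradient of a strictly convex function. If $\varepsilon A\kappa^2\le\delta$, then
$$\log\det(I+\varepsilon Dv)\ge(1-\delta)\big(\varepsilon\kappa^2+|\varepsilon v|^2/\varepsilon\big).\tag{7}$$

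*Step 2: The consumption.* Let $M=\lceil A^2/\delta\rceil$, $N=\lceil M/\delta^2\rceil$, and $n=\lfloor T/(N+1)\rfloor$. Given a seed $\xi\in K'$ and any sequence $y$, we define $u_k$ and
$$\hat z_k=\hat z_{k-1}+y_k-u_k,\qquad\hat z_0=z_0.$$
For $k\le n$, take $u_k=-\xi/n$. Then $|u_k|\le\sigma$ if $C$ is large.

Next run epochs $j=0,\dots,N-M-1$, each of $n$ steps. At the start of epoch $j$, keep a budget $e_j$, with $e_0=Nn\sigma^2$, and put
$$t_j=(N-j)n,\qquad\varepsilon_j^*=\kappa^{-1}\sqrt{e_j/t_j}.$$
Let $\varepsilon_j$ be the largest number of the form $(\sigma/\kappa)e^{\delta i}$, $i\in\mathbb Z$, that does not exceed $\varepsilon_j^*$. Throughout the epoch, use
$$u_k=-\varepsilon_jv(\hat z_{k-1}).$$
Let $E_j=\sum|u_k|^2$ over the epoch, and set $e_{j+1}=e_j-E_j$. After the last epoch, or once $\hat z$ has left $K'$, use $u_k=0$.

The fractions $a_j=n/t_j$ and $b_j=E_j/e_j$ satisfy $a_j\le1/M$ and $b_j\le A^2a_j$. Both are therefore at most $\delta$. It follows that
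$$(1-\delta)^N\sigma^2\le e_j/t_j\le\sigma^2N/M,\qquad\sum_k|u_k|^2\le T\sigma^2-(1-\delta)^Ne_0.\tag{8}$$
Hence $|u_k|\le A\sigma\sqrt{N/M}$. The sequence $(\varepsilon_j)$ takes at most $B=B(K,\delta)$ values. For large $C$, the condition for (7) holds in every epoch.

*Step 3: Few seeds survive.* Suppose that $\hat z$ stays in $K'$. Put $U_j=2\kappa\sqrt{e_jt_j}$. Then
$$U_j-U_{j+1}=U_j\Big(1-\sqrt{(1-a_j)(1-b_j)}\Big)\le\frac{U_j(a_j+b_j)}{2(1-\delta)}=\frac{n\varepsilon_j^*\kappa^2+E_j/\varepsilon_j^*}{1-\delta}.$$
We also have $(1-\delta)\varepsilon_j^*\le\varepsilon_j\le\varepsilon_j^*$. By (7), the log-determinants in epoch $j$ sum to at least $(1-\delta)^3(U_j-U_{j+1})$. Since $U_{N-M}\le\delta U_0$, their sum over all epochs is at least
$$\Gamma=(1-\delta)^4\,2\kappa\sigma Nn.$$

Fix $y$ and a sequence $(\varepsilon_j)$. Consider the seeds that generate this sequence and keep $\hat z$ in $K'$. On this set, $\xi\mapsto\hat z_T$ is a composition of translations and the injective maps of Step 1. Its Jacobian is at least $e^\Gamma$, and its image lies in $K'$. The set $\Xi(y)$ of all seeds that keep $\hat z$ in $K'$ thus satisfies
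$$\operatorname{vol}\Xi(y)\le Be^{-\Gamma}\operatorname{vol}K'.\tag{9}$$

*Step 4: Causality.* Round the partial sums of $u$ to the grid $h\mathbb Z^d$. Let $f^\xi(y)$ be $\mu$ plus the increments of the rounded sums. For small $h$, (8) shows that all these vectors lie in one finite set $\mathcal F\subset\mathcal S_\sigma$ and obey the stated peak bound. Also take $h$ so small that feasibility of the readings $\mu+y$ for the consumption $f^\xi(y)$ implies $\xi\in\Xi(y)$.

The $k$th entry of $f^\xi(y)$ depends only on $y^{k-1}$. For a causal policy, this implies
$$\sum_{s\in\mathcal F}q\big(\{y:f^\xi(y)=s\}\,\big|\,s\big)=1.\tag{10}$$
Indeed, the event that the first $k$ entries equal $s^k$ depends only on $y^{k-1}$, whose law depends only on $s^{k-1}$. We can therefore sum out $s_T$, then $s_{T-1}$, and so on.

Let $\nu$ dominate all the laws $q(\cdot|s)$, $s\in\mathcal F$. The events in (10) are disjoint, so feasibility gives $\nu\{y:\xi\in\Xi(y)\}\ge1$ for every $\xi$. Integrate over $\xi\in K'$ and use (9). This gives $\mathcal L(q)\ge\Gamma-\log B$.

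For large $C$, we have $Nn\ge(1-\delta)T$ and $\log B\le\delta\sigma T\sqrt J$, since $c\sqrt J$ depends only on $K$. Choosing $\delta$ small in terms of $\eta$ finishes the proof. ∎

## V. Optimal Causal Policy when Consumption is Hidden Markov

We return to one battery.

*Theorem 4:* Fix a process satisfying Assumption 1. As $c\to\infty$, both $\liminf_TI_T^*(c)/T$ and $\limsup_TI_T^*(c)/T$ equal
$$(1+o(1))\frac{\sigma^2J}{2}=(1+o(1))\frac{2\pi^2\sigma^2}{c^2}.$$
The policy (6) with $\mu_k=\mu$ and $\tau=\sigma$ attains this rate.

The policy uses only the mean and the long-run variance, and does not estimate the hidden state. For the uniform consumption on $[0,1]$ considered in [9], the rate is asymptotic to $\pi^2/(6c^2)$ nats.

*Proof:* Rescale so that $\sigma=1$. Constants below may depend on the process. Let $\mathcal H_k$ be the history of $(\theta,s,x)$ through time $k$. For a causal policy, the conditional law of $(\theta_k,s_k)$ given $\mathcal H_{k-1}$ depends only on $\theta_{k-1}$.

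The Poisson equation of a finite irreducible chain is solvable for every function with stationary mean zero. Applying this twice gives functions $a$ and $\beta\ge0$ such that, with
$$d_k=u_k+a(\theta_k)-a(\theta_{k-1}),\qquad\beta_k=\beta(\theta_k),$$
we have
$$\mathbb E[d_k|\mathcal H_{k-1}]=0,\qquad\mathbb E[d_k^2+\beta_k|\mathcal H_{k-1}]=1+\beta_{k-1}.\tag{11}$$
Here the stationary mean of $d_k^2$ is $1$, because $\sum d_k-\sum u_k$ is bounded. Put $\zeta_k=z_k-a(\theta_k)$ and $a_*=\max|a|$. Then
$$\zeta_k\in[-a_*,c+a_*],\qquad\zeta_k-\zeta_{k-1}=y_k-d_k.$$

*Lower bound.* Let $U$ be logistic with scale $\ell=c^{3/4}$, and let $\chi$ be a uniform sign, independent of each other and of everything else. Put
$$A_k=\zeta_k+U+\chi\sqrt{\beta_k},\qquad A_k'=A_k-y_k.$$
The variable $A_k'$ is a function of $(\theta,s,x^{k-1},U,\chi)$, and $I(s;x)=I(\theta,s,U,\chi;x)$. With $H$ denoting differential entropy,
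$$I(s;x)\ge\sum_kI(A_k';x_k|x^{k-1})=\sum_k\big[H(A_k'|x^{k-1})-H(A_{k-1}|x^{k-1})\big]+H(A_0)-H(A_T|x^T).\tag{12}$$
The last two terms are bounded uniformly in $T$.

Condition on $x^{k-1}$. Let $P$ be the density of $A_k'$, and let $f=\log P$. Since $P$ is a mixture of translated logistic densities, $|f^{(j)}|\le C\ell^{-j}$ for $j=1,2,3$. Gibbs' inequality, Taylor expansion about $\zeta_{k-1}+U$, and (11) give
$$\begin{aligned}H(A_k')-H(A_{k-1})&\ge\mathbb Ef(A_{k-1})-\mathbb Ef(A_k')\\&=-\tfrac12\mathbb Ef''(A_k')+O(\ell^{-3})=\tfrac12\int\frac{(P')^2}{P}+o(c^{-2}).\end{aligned}$$

The mass of $P$ outside $[-c^{4/5},c+c^{4/5}]$ is $O(\exp(-c^{1/20}))$. Multiply $\sqrt P$ by a cutoff that equals one on this interval and falls linearly to zero within distance one. Wirtinger's inequality then gives $\int(P')^2/P\ge(1-o(1))4\pi^2/c^2$. All errors are uniform in the policy, $k$, and $x^{k-1}$. Substitution in (12) proves the lower bound.

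*Upper bound.* Put $\kappa=\pi/c$ and $r(z)=\sin(\kappa z)/\kappa$. Normalize $g=r^2 1_{[0,c]}$. Note that $(r')^2=1-\kappa^2r^2$ and $r''=-\kappa^2r$.

The Gaussian logarithmic Sobolev inequality [14] states that $\operatorname{Ent}(F^2)\le2\,\mathbb E(F')^2$ under the standard normal law. Apply it to $F(y)=\sqrt{g(w+y)}$. The relative entropy of (6) from $n_1$ is then at most $2/G(w_k)-2\kappa^2$. Hence
$$I(s;x)\le\sum_k\mathbb E\big[2/G(w_k)-2\kappa^2\big].\tag{13}$$
We bound this sum with a perturbed test function, in the manner of [15].

Evaluate $r,r'$ at $\zeta_{k-1}$, and write $\varrho=1+|r|$. The difference $w_k-\zeta_{k-1}$ is bounded. Since $g'$ is $2$-Lipschitz,
$$G=g+O(1),\qquad G'=g'+O(1),\qquad|G''|\le2.$$
For large $c$, $G(w_k)$ is comparable to $\varrho^2$. For the lower bound when $w_k\le c/2$, integrate over $y\in[\Delta+1,\Delta+2]$; the other case is symmetric. The density (6) is thus at most $C(1+|y|)^2n_1(y)$. Its mean is $G'/G=O(1/\varrho)$, and its second moment is $1+G''/G=1+O(\varrho^{-2})$. Let $\bar y=\mathbb E[y_k|\mathcal H_{k-1}]$.

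Fix $p\in(0,1/2)$. Take $R\ge1+2a_*$, to be chosen later, and $c$ so large that $\kappa R\le1$. On $[-a_*,c+a_*]$, define
$$\rho=R+r,\qquad f=-\rho^{-p}/p,\qquad M_k=f(\zeta_k)+\tfrac12\beta_kf''(\zeta_k).$$
The function $\rho$ is $1$-Lipschitz, with $\varrho\le\rho\le2/\kappa$. Moreover, $|f''|\le C\rho^{-p-2}$ and $|f'''|\le C\rho^{-p-3}$. By (11) and the moment bounds,
$$\mathbb E[(y_k-d_k)^2+\beta_k-\beta_{k-1}|\mathcal H_{k-1}]=2+O(1/\varrho).$$
Taylor expansion therefore gives
$$\rho^{p+2}\,\mathbb E[M_k-M_{k-1}|\mathcal H_{k-1}]\ge\rho r'\bar y-(1+p)(r')^2-\kappa^2r\rho-C/\varrho,\tag{14}$$
where $C$ does not depend on $R$ or $c$.

We claim that the right side is at least $1-2p-2\kappa^2\rho^2$ for suitable $R$ and all large $c$. Fix a large constant $r_0$, depending on $p$ but not on $R$.

Suppose first that $r\ge r_0$. Then $\bar y=2r'/r+O(r^{-2})$. If $(r')^2\ge1/2$, this gives $r'\bar y\ge0$. Otherwise $R\le1/\kappa\le2r$, and so $Rr'\bar y\ge-C/r$. In both cases, $\rho r'\bar y\ge2(r')^2-C/r$. The right side of (14) is at least $(1-p)(r')^2-\kappa^2r\rho-C/r$, which proves the claim once $r_0\ge C/p$.

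Suppose next that $r<r_0$. Then $\zeta_{k-1}$ is within a bounded distance of an endpoint, which by symmetry we take to be $0$. As $c\to\infty$, we have $r'\to1$ and, uniformly for bounded $w$,
$$\frac{G'(w)}{G(w)}\to\frac{2\,\mathbb E(w+\xi)_+}{\mathbb E(w+\xi)_+^2}>0,\qquad\xi\sim N(0,1).$$
Thus $r'\bar y\ge c_1>0$ for large $c$, with $c_1$ independent of $R$. The right side of (14) is at least $c_1(R-a_*)-C$, which exceeds $1$ for large $R$. The claim follows.

Let $\langle\cdot\rangle_T$ denote the expectation averaged over $k\le T$. Since $M_k$ is bounded, summing the drifts gives
$$(1-2p)\langle\rho^{-2-p}\rangle_T\le2\kappa^2\langle\rho^{-p}\rangle_T+O(1/T).$$
By Hölder's inequality,
$$\limsup_T\langle\rho^{-2}\rangle_T\le\limsup_T\langle\rho^{-2-p}\rangle_T^{2/(2+p)}\le\frac{2\kappa^2}{1-2p}.$$
The estimates on $G$ also give $1/G(w_k)\le\rho^{-2}+C_R\rho^{-3}$. By (13), the rate is at most
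$$\frac{4\kappa^2}{1-2p}-2\kappa^2+O_p(\kappa^{2+p}).$$
Divide by $\kappa^2$, let $c\to\infty$, and then let $p\to0$. ∎

## VI. Extensions

This section concerns one battery.

### A. Considering Forecasts

A policy has *forecast $L$* if the law of $x^k$ depends only on $s^{\min(k+L,T)}$. For peak-limited consumption, each step of forecast acts like an additional $\Delta$ of capacity.

*Corollary 2:* Let $\mathcal S=[0,\Delta]^T$, $(L+1)\Delta\le c$, and $m=(c+(L+1)\Delta)/(2\Delta)$. The least maximal leakage with forecast $L$, in bits, lies between $(T+1)/m-2$ and $\lceil T/\lfloor m\rfloor\rceil$. If $m$ is an integer, the optimal rate is
$$\frac{2\Delta}{c+(L+1)\Delta}\quad\text{bits per step}.$$

*Proof:* Delay the readings by $L$ steps, inserting zeros at the start. The resulting policy is causal and feasible for capacity $c+L\Delta$ and initial charge $z_0+L\Delta$. Theorem 1 and Corollary 1 give the lower bound.

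For the upper bound, let $n=\lfloor m\rfloor$, and pad $s$ with zeros. Maintain $S_{jn}\in[l_j,l_j+n\Delta]$, where $l_0=0$ and one bit selects $l_{j+1}\in\{l_j,l_j+n\Delta\}$. At time $jn+i$ with $i<n-L$, the earlier bits confine $S_{jn+i}$ to an interval of length $(n+i)\Delta\le c$. For $n-L\le i\le n$, the next bit is available. It confines $S_{jn+i}$ to $[l_j,l_j+n\Delta]$ or to $[l_j+i\Delta,l_j+(n+i)\Delta]$, each of length $n\Delta\le c$. Choose the readings from these intervals as in Theorem 1. ∎

Longer forecasts add little. By the packing argument of [4], sequences equal to $0$ or $\Delta$ on each block of $\lfloor c/\Delta\rfloor+1$ steps share no feasible readings. Every policy therefore has rate at least $1/(\lfloor c/\Delta\rfloor+1)$ bits. The ratio of the causal optimum to the optimum with full foresight thus tends to $2$ as $c/\Delta\to\infty$.

*Remark 1:* On $\mathcal S_\sigma$, in the regime of Theorem 3, this ratio is asymptotically at least $2$. Following the shift argument of [7], take $z_0=c/2$ and draw $y$ from $Q$ conditioned on feasibility. The feasible set is a symmetric set shifted by $u$. By the Gaussian shift formula and (5), its probability is at least $\exp(-T\sigma^2/(2\tau^2)-TJ\tau^2/8)$. With $\tau^2=2\sigma/\sqrt J$, the leakage is at most $\frac12\sigma T\sqrt J$.

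### B. Considering Biased Estimators

*Corollary 3:* Under $q_\tau$ with $\tau^2=\sigma c/\pi$, every estimator $\hat s(x)$ satisfies
$$\sup_{s\in\mathcal S_\sigma}\mathbb E\|s-\hat s(x)\|^2\ge\frac{T}{T+2}\,e^{-4\pi\sigma/c}\,T\sigma^2.$$
For comparison, the estimator $\hat s=\mu$, which ignores the meter, has worst-case error $T\sigma^2$.

*Proof:* Draw $s$ uniformly from $\mathcal S_\sigma$, and put $t_0=e^{-2\pi\sigma/c}$. Theorem 2 and a comparison of ball volumes give
$$\mathbb P\{\|s-\hat s\|\le t\sigma\sqrt T\}\le(t/t_0)^T.$$
The mean-square error is therefore at least $T\sigma^2\int_0^{t_0}2t\,(1-(t/t_0)^T)\,dt$, which is the stated bound. ∎

### C. Considering Rate Limits

The following is a causal form of the alphabet reduction in [4, Lemma 2].

*Proposition 1:* Suppose that $s_k\in[\underline s,\bar s]$ for all $k$. Every policy can be modified so that $x_k\in[\underline s,\bar s]$, without increasing its forecast, maximal leakage, or mutual information. The battery then moves at most $\bar s-\underline s$ per step.

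*Proof:* Put $\tilde X_0=0$. Let $\tilde X_k$ be the point of $[\tilde X_{k-1}+\underline s,\tilde X_{k-1}+\bar s]$ nearest to $X_k$. This is a causal function of the readings alone. Moreover,
$$\min(X_k,\tilde X_{k-1}+s_k)\le\tilde X_k\le\max(X_k,\tilde X_{k-1}+s_k).$$
The new charge $\tilde z_k$ thus lies between $z_k$ and $\tilde z_{k-1}$. By induction, it belongs to $[0,c]$. ∎

## VII. Numerical Example

Consider one-minute readings and a $13.5$ kWh battery. A peak demand of $6$ kW gives $\Delta=0.1$ kWh. Corollary 2 gives the following optimal long-run rates.

| Forecast | Bits per minute | Bits per day (rounded) |
|---|---|---|
| none | $1/68$ | $21.2$ |
| 60 minutes | $1/98$ | $14.7$ |
| 134 minutes | $1/135$ | $10.7$ |

No forecast can bring the rate below $1/136$ bits per minute.

Suppose instead that the demand has root-mean-square deviation at most $0.6$ kW from a public profile. Then $\sigma=0.01$ kWh, and Theorem 2 guarantees at most $9.7$ bits per day, with no forecast and no statistical model.

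## VIII. Conclusions and Future Work

For peak-limited consumption, we solved the causal maximal-leakage problem exactly. Randomization does not help, and causality asymptotically doubles the leakage of a large battery. For mean-square-limited and hidden Markov consumption, the large-battery rates are $\sigma\sqrt J$ in maximal leakage and $\sigma^2J/2$ in mutual information, respectively. These formulas give the one-step Fisher information of [1] an operational meaning that does not depend on unbiased estimation.

Theorems 3 and 4 are asymptotic, and Theorem 3 needs a peak allowance that is large compared with $\sigma$. We have not determined the optimum when the peak and mean-square constraints are both active, or the noncausal constant for the mean-square class. These questions, and batteries with conversion losses, remain for future work.
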